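# WHEN GOOD PARTNERS ERR ON PURPOSE: WHAT A TEAMMATE LEARNS BY WATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partner that shares control with a better-informed agent sees the agent's moves, and those moves give away part of what the agent knows. We determine what this is worth to a partner that remembers the last $k$ moves. When a coin assigns each move, the three sources of team regret (the agent's own error, missing information and misused information) obey a linear inequality, with no observability assumption. In a deterministic task with $n$ states, a partner with negligible decision error beside a solo-optimal agent therefore loses $O(\alpha)$ per move, where $\alpha=(\ln n)/k$. We find the exact constant, both when the partner is told who made each move and when it is not. Such a partner can still be worse than the best one by an unbounded factor. Over long horizons the optimal worst-case regret is $(1+o(1))\,\alpha/\ln(1/\alpha)$, whatever the bias of the coin. It is attained by a rule that sees only the last $k$ moves and records the state in deliberate mistakes. On a worst-case task, almost all the regret of every optimal rule counts as misused information. Under strict alternation, watching can be worth nothing.

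> *"You can observe a lot by watching."*
> — Yogi Berra

| Schedule | Partner, beside a solo-optimal agent | Worst-case regret per move |
|---|---|---|
| coin with bias $p$ | negligible decision error | $\dfrac{1-p}{p+(1-p)\ln(1-p)}\,\alpha$ |
| coin with bias $p$ | the same, told who moved | $\dfrac{1-p}{p}\,\alpha$ |
| coin with bias $p$ | best rule, told or not | $\alpha/\ln(1/\alpha)$ |
| strict alternation | best rule | at least $1/4$ |

Table 1: **What a window of $k$ moves buys.** Leading terms over deterministic tasks with at most $n$ states, in the regime of Section 3.1. The first three rows have matching upper and lower bounds. In the third, the agent breaks ties deterministically.

## 1 INTRODUCTION

Teammates who never talk still watch each other. If a guide turns left at a corner, a companion learns something about the road ahead, although the guide meant only to turn left. The companion's own turns enter the same record, where they can be mistaken for the guide's or serve as reminders.

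Anonymous (2027) splits the regret of such a team into the agent's own error, the information the partner lacks, and the information it misuses. In that paper's navigation experiment, a coin assigns each move and the partner sees the last $k$ moves. The information term falls with $k$ on a fixed distribution, because a longer window refines a shorter one. Refinement does not say how fast the term falls, or whether it tends to zero. It also holds the moves fixed, although the partner makes many of them. How much of the missing information can a partner recover by watching, and what should it do with its own turns to recover the most?

The coin supplies the first answer. The agent's turns are a random sample of the decisions the partner faces, so an agent that plays well keeps disclosing relevant information. This yields an inequality among the three terms (Theorem 2), and a sharp rate for partners that make the best immediate use of what they see (Theorem 4).

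The second answer is that immediate use is the wrong goal. A partner that always plays its best guess eventually forgets what it was shown and pays to be shown again, at a constant cost per bit. A deliberate mistake also has constant cost, but its timing carries many bits. The optimal partner takes notes in this way (Theorems 6 and 7).

**Contributions.** **(1) An inequality for the decomposition.** Missing information is bounded by the other two terms and an entropy rate, for every task, agent and partner (Theorem 2). This gives a guarantee for interactive imitation without realizability (Corollary 3). **(2) Sharp constants.** The bound is asymptotically attained, with or without knowledge of who moved (Theorem 4), and it fails under strict alternation (Proposition 5). **(3) The optimal partner.** We determine the least worst-case regret, including its constant, and show that attaining it requires decision error (Theorems 6 and 7).

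## 2 RELATED WORK

**Shared control.** Hamade et al. (2024) introduced tag-team chess with a coin-flip schedule. We take the model and the decomposition from Anonymous (2027), who gives no rate in $k$. Gossner et al. (2006) study an informed player that spends payoff on signalling. In our upper bounds on regret, the agent plays exactly as it would alone.

**Short windows.** The closest result is that of Sharan et al. (2018): a window of length $k$ predicts an $n$-state hidden Markov model with average KL error $(\ln n)/k$, and this order is optimal. Lemma 8 adapts their chain-rule argument. Their bound does not apply directly to a team, whose hidden state includes the partner's window and can take about $n|\mathcal A|^k$ values. A passive predictor also cannot write into its window, which is how Theorem 6 improves on the order $(\ln n)/k$. Finite-window control has been analysed under observability or filter stability, against the best partially informed policy (Kara & Yüksel, 2022; Golowich et al., 2023; Jordan & Kamgarpour, 2026). We assume neither condition and compare with the fully informed optimum.

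**Imitating an informed expert.** The coin-flip team is the mixture used in DAgger and AggreVaTe (Ross et al., 2011; Ross & Bagnell, 2014), whose guarantees contain the error of the best policy in the class. Swamy et al. (2022) control that error by assuming asymptotic identifiability. We bound it outright when the expert remains in the team. Ortega et al. (2021) describe learners that take their own actions for an expert's. If the partner knows who moved, its problem resembles label-efficient prediction (Cesa-Bianchi et al., 2005), where a dependence on $1/p$ is familiar.

**Actions as memory.** Storing information in one's actions is an established idea in bounded-recall games (Lehrer, 1988) and reinforcement learning (Peshkin et al., 1999). Our notes borrow pulse-position signalling (Verdú, 1990) and feedback coding that tracks a posterior (Horstein, 1963). Here the background on which a note is written depends on the unknown state, the notes change that state, the agent erases some of them, and the reader has no clock. We know of no earlier determination of the resulting rate.

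## 3 WHAT WATCHING REVEALS

### 3.1 A PARTNER WITH A WINDOW

Fix a finite MDP with at most $n$ states, at least two actions, transition kernel $P$, discount $\gamma\in(0,1)$ and initial law $\mu_0$. Let $V^*$ and $q$ be its solo-optimal value and action value, and let $\ell_s(a)=V^*(s)-q(s,a)$ be the *solo loss*. We scale rewards so that $0\le\ell\le1$. A task is *deterministic* if $P$ is; its initial state may be random.

At each step the agent moves with probability $p\in(0,1)$, independently of the past. Otherwise the partner moves. The agent sees the state and is *solo-optimal* if it plays only actions of zero loss. The partner's *rule* is a possibly random function of its cell
$$Z_t=\big(\varphi(S_t),\,A_{t-k},\dots,A_{t-1}\big),$$
where $\varphi$ is arbitrary and moves before time $0$ are padding symbols. A *labelled* partner also sees who made each of these moves. The number $n$ counts task states only.

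Let $T$ be an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$. By the performance-difference identity (Kakade & Langford, 2002), the regret per move is
$$R:=(1-\gamma)\,\mathbb E_{\mu_0}\big[V^*-V^{\rm team}\big]=\mathbb E\,\ell_{S_T}(A_T).$$
Put $J=\mathbb E\min_a\mathbb E[\ell_{S_T}(a)\mid Z_T]$. In these units the decomposition of Anonymous (2027, Theorem 5) reads
$$R=G+I+X,\qquad I=(1-p)J.$$
Here $G$ is the loss on the agent's turns and $I$ is the *missing information*. The rest of the loss on the partner's turns is the *misused information*, or decision error, $X\ge0$.

**Definition 1 (Bayes rule).** A rule is *Bayes* if $X=0$ in the team process that the rule itself generates.

Entropies are in nats, and $\alpha=(\ln n)/k$. Asymptotic statements refer to fixed $p$ and
$$n\to\infty,\qquad \alpha\to0,\qquad \ln k=o(\ln n),\qquad 1-\gamma\le n^{-c},$$
where $c=c(p)\ge2$ is fixed in Appendix C. An example is $k=\lceil(\ln n)^2\rceil$. Only Theorem 6 needs a horizon this long; elsewhere $(1-\gamma)k\to0$ suffices. All proofs are in the appendices.

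### 3.2 THE LEAK INEQUALITY

Let $h=\mathbb E\,H(P(\cdot\mid S_T,A_T))$ be the entropy that chance adds per move. Define
$$\eta=\frac{\ln n}{k+1}+h+\frac{1-\gamma}{\gamma}H(\mu_0),\qquad \lambda=\ln\frac1{1-p},\qquad \kappa=p-(1-p)\lambda>0.$$
In a deterministic task, $\eta=(1+o(1))\alpha$.

**Theorem 2 (Leak inequality).** For every task, agent and rule,
$$I\le\frac{1-p}{\kappa}\big(\eta+\lambda(G+X)\big).$$
If the partner is labelled and the agent is solo-optimal, then $I\le\frac{1-p}{p}\,\eta$.

So when $\eta$ is small, a large regret cannot consist of missing information alone. The reason is a comparison. A team whose only loss is informational loses $(1-p)J$ per move, while anyone choosing from the window alone loses at least $J$. The team's moves must therefore keep revealing something about the state, and there are only $\ln n$ nats to reveal, apart from what chance adds.

**Corollary 3 (Bayes and trained partners).** Fix a stationary solo-optimal agent.

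(a) A Bayes rule exists, and every Bayes rule has $R\le(1-p)\eta/\kappa$.

(b) Let $\sigma_1,\dots,\sigma_t$ be rules. Let $f_i(\sigma)$ be the expected solo loss of $\sigma$ under the law of $(S_T,Z_T)$ generated by the team using $\sigma_i$. If
$$\frac1t\sum_if_i(\sigma_i)\le\min_\sigma\frac1t\sum_if_i(\sigma)+\varepsilon,$$
then these rules have average team regret at most $(1-p)(\eta+p\varepsilon)/\kappa$.

The hypothesis of (b) is the no-regret guarantee used by AggreVaTe. Nothing is assumed about whether the partner can represent the agent's policy.

### 3.3 THE CONSTANTS, AND THE ROLE OF THE COIN

For $m\ge2$, write
$$\kappa_m=m\,\mathrm{kl}\Big(\frac{1-p}m\,\Big\|\,\frac1m\Big),\qquad p_m=pm\ln\frac m{m-1},$$
where $\mathrm{kl}$ is binary relative entropy. As $m\to\infty$, $\kappa_m\to\kappa$ and $p_m\to p$.

**Theorem 4 (Sharp constants).** Fix $m\ge2$ and $\varepsilon\in(0,1)$. Each statement below holds for some sequence of deterministic tasks with $m$ actions and a solo-optimal agent.

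(a) Some unlabelled rule has $X=o(R)$ and $R=(1-\varepsilon+o(1))\frac{1-p}{\kappa_m}\alpha$.

(b) Every Bayes rule, labelled or not, has $R\ge(1-\varepsilon-o(1))\frac{1-p}{p_m}\alpha$.

Neither coefficient of $\eta$ in Theorem 2 can therefore be lowered. Among rules with $X=o(R)$, not knowing who moved multiplies the worst-case regret by exactly $p/\kappa$. This is about $3.26$ for a fair coin and about $2/p$ when the agent moves rarely.

**Proposition 5 (Alternation can reveal nothing).** There is a deterministic task with four states in which, under strict alternation with the solo-optimal agent, every rule has $R=\gamma/(2+2\gamma)$ for every $k$. All of this regret is missing information.

Under coin flips, Corollary 3 makes the regret on the same task vanish as $k\to\infty$ and $\gamma\to1$.

## 4 WHEN THE BETTER PARTNER ERRS ON PURPOSE

A Bayes rule has nothing left to correct according to the decomposition. However, it ignores the effect of its move on what it will see later.

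**Theorem 6 (Note-taking).** For every deterministic task and every deterministic stationary solo-optimal agent, some rule that uses only the last $k$ unlabelled moves has
$$R\le(1+o(1))\,\frac{\alpha}{\ln(1/\alpha)}.$$
The $o(1)$ is uniform over tasks, action sets and initial laws.

The rule copies the agent almost all the time. About once per window it writes down the current state by departing from the agent's policy at chosen moments. Each departure conveys about $\ln(1/\alpha)$ nats. An attempted departure costs nothing if the agent takes that turn, which is why $p$ disappears from the leading term. A much cheaper second note compensates for the absence of a clock, and a reserved word restarts the scheme when the partner is lost.

**Theorem 7 (Optimal regret is decision error).** There is a sequence of deterministic two-action tasks with the following properties, for labelled and unlabelled partners alike.

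(a) Every rule and every agent, even a history-dependent one, have $R\ge(1-o(1))\,\alpha/\ln(1/\alpha)$.

(b) Beside the solo-optimal agent, every rule that meets the bound of Theorem 6 has $X=(1-o(1))R$.

(c) Beside the same agent, every Bayes rule has $R=(1+o(1))\frac{1-p}{2\ln2}\alpha$.

By (a), an agent that sacrifices solo strength in order to signal cannot improve the leading term of the worst case. By (b) and (c), the decomposition attributes almost all of an optimal partner's regret to poor decisions. Yet any rule free of such decisions is worse by a factor of order $\ln(1/\alpha)$.

## 5 CONCLUSION

Random turn-taking makes a well-informed agent teach its partner, at a rate set by the window and the number of states. The best partner also preserves what it was taught, and the decomposition records the cost of doing so as misuse. When a partner can see its own moves, a large decision term need not indicate a poor rule.

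The results have three limits. Theorem 4(a) uses $X=o(R)$, so for exactly Bayes unlabelled rules we only place the constant between $(1-p)/p$ and $(1-p)/\kappa$. Theorem 6 needs deterministic transitions and a polynomial horizon, and we do not claim that its rule is efficiently computable. Finally, the sharp constants concern long windows and do not predict experiments with $k\le3$.

## A AUXILIARY RESULTS

We write $\mathrm{MI}$ for mutual information and $H_b$ for binary entropy.

**Lemma 8 (Some window leaves little to reveal).** Let actions be generated by any history-dependent randomised behaviour. Let $Y_t$ be $A_t$, with or without its label, and let $W^j_t=(Y_{t-j},\dots,Y_{t-1})$. Then $\mathrm{MI}(S_T;Y_T\mid W^j_T)\le\eta$ for some $0\le j\le k$.

*Proof.* Call this mutual information $c_j$, and put $U_j=H(S_T\mid W_T^j)$. Since $W^{j+1}_{T+1}=(W^j_T,Y_T)$,
$$H(S_{T+1}\mid W^{j+1}_{T+1})\le H(S_T\mid W_T^j,Y_T)+H(S_{T+1}\mid S_T,A_T)=U_j-c_j+h.$$
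The padding in $W^{j+1}_T$ reveals whether $T=0$. Given $T\ge1$, the time $T$ has the law of $T+1$. Hence
$$U_{j+1}\le(1-\gamma)H(\mu_0)+\gamma(U_j-c_j+h).$$
Dividing by $\gamma$ and using $U_{j+1}\ge0$ gives
$$c_j\le U_j-U_{j+1}+h+\tfrac{1-\gamma}\gamma H(\mu_0).$$
Average over $j=0,\dots,k$ and use $U_0\le\ln n$. □

The next lemma is a decoupling argument of the kind used by Russo & Van Roy (2016).

**Lemma 9 (Decoupling).** Let $W$ be a function of $Z_T$ and let $A$ be any random action. For every $\beta>0$,
$$\mathrm{MI}(S_T;A\mid W)\ge(1-e^{-\beta})J-\beta\,\mathbb E\,\ell_{S_T}(A).$$

*Proof.* Given $W$, let $A'$ have the law of $A$ and be independent of $S_T$. The variational formula for relative entropy gives
$$\mathrm{MI}(S_T;A\mid W)\ge-\beta\,\mathbb E\,\ell_{S_T}(A)-\mathbb E\ln\mathbb E\big[e^{-\beta\ell_{S_T}(A')}\mid W\big].$$
We have $e^{-\beta x}\le1-(1-e^{-\beta})x$ on $[0,1]$, and $-\ln(1-y)\ge y$. So the last term, with its sign, is at least $(1-e^{-\beta})\mathbb E\,\ell_{S_T}(A')$. An action drawn from $W$ alone has expected loss at least $J$. □

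**Lemma 10 (Soft covering; Wyner, 1975; Hou & Kramer, 2013).** Fix a finite channel $V$ and $\varepsilon\in(0,1)$. Under uniform input, let it have output law $Q$ and mutual information $\iota>0$. For large $M$ and $N=\lfloor(1-\varepsilon)(\ln M)/\iota\rfloor$, there is a list of $M$ input words of length $N$ such that the output $Y$ for a uniformly chosen word satisfies $\mathrm{KL}(P_Y\|Q^N)\le1$.

*Proof.* Draw the words independently and uniformly. Jensen's inequality over the words that were not sent bounds the expected divergence by $\mathbb E\ln(1+e^\Sigma/M)$. Here $\Sigma$ is a sum of $N$ independent bounded copies of $\ln(V(Y\mid c)/Q(Y))$, each of mean $\iota$. By Hoeffding's inequality, $\Sigma\le(1-\varepsilon/2)\ln M$ except with probability $e^{-\Omega(N)}$. The integrand is always $O(N)$, so the expectation tends to zero. □

## B DEFERRED PROOFS

**Proof of Theorem 2.** *Step 1: without labels.* Take $j$ from Lemma 8 with $Y_t=A_t$. Lemma 9 with $\beta=\lambda$ gives
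$$pJ-\lambda R\le\eta.\tag{1}$$
Substituting $R=(1-p)J+G+X$ yields $\kappa J\le\eta+\lambda(G+X)$.

*Step 2: with labels.* Take $j$ from the labelled version of Lemma 8. The current label is independent of $(S_T,Z_T)$, so $\eta\ge p\,\mathrm{MI}(S_T;A\mid W^j_T)$, where $A$ is the agent's choice. This choice has zero loss. Letting $\beta\to\infty$ in Lemma 9 gives $\eta\ge pJ$. □

**Proof of Corollary 3.** *Step 1: Bayes rules.* Rules form a finite product of simplices. The quantities $\mathbb E[\ell_{S_T}(a)\mathbf 1\{Z_T=z\}]$ are continuous in the rule. Map a rule to the set of rules supported, in each cell $z$, on the actions minimising these quantities. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is Bayes. The bound is Theorem 2 with $G=X=0$.

*Step 2: trained rules.* Choose $i$ uniformly at time $0$ and use $\sigma_i$ throughout. Lemmas 8 and 9, and hence (1), apply to this process. With $\bar f=\frac1t\sum_if_i(\sigma_i)$, it has $R=(1-p)\bar f$ and $J\ge\bar f-\varepsilon$. Thus $\kappa\bar f\le\eta+p\varepsilon$. □

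**The test tasks.** Theorems 4 and 7 use one family. Let $M=2^{\lfloor\log_2(n/(2k))\rfloor}$, so that $\ln M\sim\ln n$. A key $w\in[M]$ is drawn uniformly and never changes. It has a codeword $c(w)\in\mathcal A^N$, where $N=O(\ln n)$.

Time runs in cycles of $k$ *quiet* steps followed by $N$ *tests*. At a quiet step, action $0$ pays $1$ and the others pay $0$. At test $j$, action $c_j(w)$ pays $0$ and the others pay $1$. The state is the key together with the phase in the cycle, and $\varphi$ shows the phase. For large $n$ there are $M(k+N)\le n$ states. Actions do not affect the state, so loss is one minus reward.

The cycle containing $T$ is independent of the phase of $T$, and each phase has probability $(1+o(1))/k$, uniformly. Hence $R$, $I$ and $X$ are $(1+o(1))/k$ times the corresponding totals in this random cycle. At any test, the window lies inside the current cycle.

**Proof of Theorem 4.** *Step 1: the channels.* Let the agent choose uniformly among actions of zero loss. For (a), let the partner play $0$ at quiet steps and uniformly at tests, and let $Y_j$ be the move at test $j$. For (b), let $Y_j$ be that move if the agent made it, and a blank otherwise.

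In both cases $Y_1,\dots,Y_N$ is the output of a memoryless channel with input $c(w)$. Under uniform input, its mutual information is $\kappa_m/m$ in (a) and $p_m/m$ in (b). Choose $N$ and the codewords by Lemma 10.

*Step 2: earlier tests reveal little.* For either channel and every action $a$,
$$\Pr(Y_j=a\mid Y_{<j})-Q(a)=\frac p{m-1}\Big(\frac1m-\Pr(c_j(w)=a\mid Y_{<j})\Big).$$
Pinsker's inequality, the chain rule for divergence and Cauchy–Schwarz therefore give
$$\sum_j\mathbb E\min_a\Pr(c_j(w)=a\mid Y_{<j})\ \ge\ \frac Nm-\frac mp\sqrt{N/2}.\tag{2}$$

*Step 3: part (a).* At test $j$ the window consists of zeros and $Y_{<j}$. The team loses $(1-p)N/m$ per cycle, and by (2) all but $O(\sqrt N)$ of this is missing information. Substitute $N\sim(1-\varepsilon)m(\ln n)/\kappa_m$.

*Step 4: part (b).* A Bayes rule almost surely plays $0$ at quiet steps. By induction on $j$, its cell at test $j$ is a function of $Y_{<j}$ and of randomness independent of $(w,Y)$. By (2) the team loses at least $(1-p)N/m-O(\sqrt N)$ per cycle. Substitute $N\sim(1-\varepsilon)m(\ln n)/p_m$. □

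**Proof of Proposition 5.** The state is a fixed uniform bit $w$ together with the parity of time, and $\varphi$ shows the parity. At even times the agent moves and only action $0$ pays $1$. At odd times the partner moves and only action $w$ pays $1$. By induction the record of moves is independent of $w$. Both actions therefore have conditional loss $1/2$ at every odd time, and $\Pr(T\text{ odd})=\gamma/(1+\gamma)$. □

**Proof of Theorem 7.** Use the test task with two actions, $N=\log_2M$, and $c(w)$ the binary digits of $w$.

*Step 1: the key must appear in the record.* In the random cycle, let $Y$ be the quiet moves, $A_j$ the move at test $j$, and $\mathcal L$ all the labels. Let $x$ and $z$ be the expected numbers of losses at quiet steps and at tests. Let $\varepsilon_j$ be the error probability of the partner's choice at test $j$, so that $(1-p)\sum_j\varepsilon_j\le z$. The labels are independent of $w$. The chain rule, Fano's inequality and concavity give
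$$\begin{aligned}N\ln2=H(w\mid\mathcal L)&\le H(Y)+\sum_j\big[H(c_j\mid Y,A_{<j},\mathcal L)+H(A_j\mid c_j)\big]\\&\le kH_b(x/k)+NH_b\Big(\frac1N\sum_j\varepsilon_j\Big)+NH_b(z/N).\end{aligned}$$

*Step 2: parts (a) and (b).* Put $x_*=(\ln n)/\ln(1/\alpha)$. If $x+z>2x_*$, then (a) holds and (b) does not apply. Otherwise $z=o(N)$, and the last two terms above are $o(N)$. Hence
$$x\ln(ek/x)\ge kH_b(x/k)\ge(1-o(1))\ln n.$$
The left side increases on $[0,k]$. At $x=\beta x_*$, for fixed $\beta>0$, it equals $(\beta+o(1))\ln n$. Thus $x\ge(1-o(1))x_*$, which proves (a).

Beside the solo-optimal agent, every quiet loss is decision error, because the partner sees the phase and action $0$ loses nothing. So $X\ge(1-o(1))x_*/k$, which proves (b).

*Step 3: part (c).* Under a Bayes rule all quiet moves are $0$. The cell at test $j$ then depends on the key only through $c_{<j}$, which is independent of $c_j$. The team loses $(1-p)N/2$ per cycle. □

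## C THE NOTE-TAKING RULE

Fix a deterministic task and the agent's policy $\pi$. At each state choose one action different from $\pi(s)$, and call playing it a *mark*. A word of moves is *clean* if $\pi$ produces it from some state.

A *writer* started at $s$ tracks the state from $s$ along the moves played. At each step it prescribes either $\pi$'s move or a mark. A prescribed mark can be *made*, or *erased*, meaning replaced by $\pi$'s move. Any other departure from the prescription interrupts the writer.

Put $\theta=(1+\sqrt p)/2$ and $c_p=H_b(p)/(1-p)$. Let $B$ be large enough that $\ln B>c_p$ and $((1-p)B)^{-1/2}+\sqrt p\le\theta$. A *note* has $L$ blocks of $B$ moves, and we write $D=LB$.

**Lemma 11 (Notes).** For each nonempty set $C$ of states there are writers of $D$ moves, one for each $s\in C$, and a decoder $\mathrm{dec}_C:\mathcal A^D\to C\cup\{\bot\}$, with these properties.

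(i) A writer prescribes at most one mark per block.

(ii) The decoder returns $\bot$ on every word that $\pi$ produces from a state of $C$.

(iii) Suppose each prescribed mark is made with conditional probability at least $1-p$. Then the writer for $s$ makes at most $\ln(2|C|B)/(\ln B-c_p)$ marks in expectation. It finishes with a word that does not decode to $s$ with probability at most $\delta=\sqrt{2n}\,\theta^L$.

*Proof. Step 1: hypotheses.* Give each $s\in C$ a writing copy and a silent copy, both of weight $1$. At the start of a block, each copy $x$ has a current state, computed from its initial state and the moves so far. Let $u_0(x)$ be the next $B$ moves of $\pi$ from there. For $1\le i\le B$, let $u_i(x)$ be the word obtained by marking at position $i$ and following $\pi$ elsewhere. These words are distinct, since $u_i(x)$ first differs from $u_0(x)$ at position $i$.

A writing copy is *active* if its weight is positive and at most half the total. Assign each active copy a position $i(x)$ and the law $P_x=p\,\delta_{u_0(x)}+(1-p)\,\delta_{u_{i(x)}(x)}$. Every other copy has $P_x=\delta_{u_0(x)}$. With fixed tie-breaking, choose the positions to minimise
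$$\sum_yQ(y)^2,\qquad Q=\sum_x\mathrm{wt}(x)P_x.$$
After the block $y$ is played, multiply each weight by $P_x(y)$.

The writer for $s$ prescribes a mark at $i(x)$ whenever its writing copy $x$ is active. The decoder repeats the computation and returns $s$ if that copy ends with more than half the weight. If no writing copy does, it returns $\bot$. This gives (i). On a word as in (ii), a silent copy retains weight $1$, and no weight exceeds $1$. This gives (ii).

*Step 2: each mark improves the odds.* Let $x$ be active and put $Q_{-x}=Q-\mathrm{wt}(x)P_x$. Changing $i(x)$ to $i$ changes the objective by
$$2(1-p)\,\mathrm{wt}(x)\big[Q_{-x}(u_i(x))-Q_{-x}(u_{i(x)}(x))\big].$$
By minimality, $Q_{-x}(u_{i(x)}(x))$ is at most $1/B$ times the total weight of the other copies.

Let $O$ be that total divided by $\mathrm{wt}(x)$, for the writer's own copy. Initially $O<2|C|$, and the copy is active exactly when $O\ge1$. A block with a made mark multiplies $O$ by at most $1/((1-p)B)$. A block with an erased mark multiplies it by at most $1/p$. Once $O<1$, it never increases.

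*Step 3: cost.* After $a$ made marks and $b$ erased marks, put $\Sigma=a\ln((1-p)B)-b\ln(1/p)$. At the start of an active block, $\Sigma\le\ln(2|C|)$. Hence $\Sigma\le\ln(2|C|B)$ when the writer finishes or is interrupted. Since $\mathbb E\,b\le\frac p{1-p}\mathbb E\,a$, we obtain $(\ln B-c_p)\,\mathbb E\,a\le\ln(2|C|B)$.

*Step 4: failure.* A note that finishes and decodes wrongly has $L$ active blocks and ends with $\Sigma\le\ln(2n)$. Each prescribed mark multiplies $e^{-\Sigma/2}$ by a factor of conditional mean at most $\theta$, counting an interruption as zero. Markov's inequality gives the bound $\delta$. □

**Proof of Theorem 6.** Call two of the actions $0$ and $1$. Give each state a distinct binary name $\langle s\rangle$ of length $b=\lceil\log_2n\rceil$. Set
$$\Lambda=2b,\qquad\Gamma=2(2\Lambda+3)+b,\qquad\xi=\big(\tfrac{1-p}2\big)^\Gamma.$$
Then $\xi\ge n^{-c_1}$ for some $c_1=c_1(p)$. Put $c=2c_1+3$, and choose $L=\Theta(\ln n)$ so that $\delta\le n^{-c}$. Finally, set
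$$B=\Big\lfloor\frac1{\alpha\ln(1/\alpha)}\Big\rfloor,\qquad k'=k-\Gamma,\qquad K=k'-9D.$$
We have $B\to\infty$, $\ln B\sim\ln(1/\alpha)$, $D=o(k)$ and $K\sim k$. Assume $n$ is large. Time $t$ means the moment before move $A_t$.

*Step 1: rounds.* A time is *dirty* if the preceding $D$ moves do not form a clean word. A *round*, begun at time $t_0$ from a given state, has four parts.

1. Follow $\pi$ for $K$ moves.
2. Write the current state as a note, with $C$ the set of all states. Let $\tau$ be the first dirty time after $t_0+K$. If the note decodes correctly, Lemma 11(ii) gives $\tau\le t_0+K+D$.
3. Follow $\pi$ until time $\tau+D$.
4. For each $u\in[\tau-D,\tau)$, decode the $D$ moves starting at $u$ as a first note. Propagate each decoded state along the moves played up to time $\tau+D$, and let $C'$ be the resulting set. Then $|C'|\le D$, and the choice $u=t_0+K$ shows that $C'$ contains the current state. Write the current state as a note for $C'$.

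The next round begins at time $\tau+2D\le t_0+K+3D$.

A *run* is any finite word obtainable by following successive rounds from some state, with any marks erased, in which every completed note decodes correctly. It may stop in the middle of a round. Its *configuration* is the state at the start of the current round together with the moves since then. The configuration determines the tracked state $\hat s$ and the next prescription.

*Step 2: reading a run without a clock.* Call a dirty time an *onset* if the preceding $3D$ times are not dirty. This property depends on the preceding $4D$ moves.

In each round, no time in $[t_0+D,\tau)$ is dirty. Since $K\ge4D$, the time $\tau$ is an onset. No time in $(\tau,\tau+3D)$ is an onset, and the next round's interval of non-dirty times begins at $\tau+3D$.

Consequently, at any time $t$ after the first round, the previous round's $\tau$ is the latest onset not exceeding $t-2D$. Moreover, $t-(\tau-4D)<K+9D=k'$. The last $k'$ moves therefore determine $\tau$, the set $C'$ and the second note. Decoding that note gives the configuration.

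*Step 3: a reserved word.* A length-$\Lambda$ subword of a run is determined by a state and the positions of at most $\Lambda/B+2\le\Lambda/10$ marks. There are at most $n2^{0.47\Lambda}<2^\Lambda$ such words. So some binary word $v$ of length $\Lambda$ occurs in no run. Put
$$\omega=0^{\Lambda+1}\,1\,v\,1.$$
Two occurrences of $\omega$ cannot overlap. Indeed, a proper prefix that is also a suffix would end in $1$, and hence begin with $0^{\Lambda+1}$, which occurs only at the start of $\omega$.

A *legal history* is a word $g\,\langle s\rangle\,\omega\,y$, where $g$ is arbitrary and $y$ is a run from the state reached by playing $\langle s\rangle\omega$ from $s$. The displayed $\omega$ is its last occurrence.

The last $k'$ symbols of a legal history, padded if necessary, determine the configuration of $y$. If $\omega$ occurs within the last $k'-b$ symbols, read the name before its last occurrence and replay $y$. Otherwise $|y|>k'-b-|\omega|\ge K+3D$, and Step 2 applies.

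*Step 4: the rule.* A window is *legal* if it consists of the last $k$ symbols of some legal history. At a legal window, the partner plays the prescription of the configuration. At any other window it plays $0$ or $1$ uniformly. By Step 3 this is well defined.

A move at a legal window is a *fault* if it does not extend the run. This happens if it is neither $\pi(\hat s)$ nor the prescription, or if it completes a note that decodes wrongly. Any other move leaves the window legal.

*Step 5: recovery.* Define the *reset word* $z=0^{|\omega|}\langle s\rangle\omega$, where $s$ is the true state after its initial zeros. It has length $\Gamma$. After it is played, the window is legal and $\hat s$ is the true state.

From an illegal window, with probability at least $\xi$ the moves follow $z$ until the window becomes legal. So each stretch of illegal windows has expected length at most $\Gamma/\xi$.

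No occurrence of $\omega$ ends strictly inside $z$. Such an occurrence would end after the initial zeros, and so lie within $z$. It could not overlap the final $\omega$, so its suffix $1v1$ would lie in $\langle s\rangle$, which is too short. Nor can an occurrence of $\omega$ end with a move made at a legal window. It could not overlap the legal history's $\omega$, so $v$ would occur in a run.

Now suppose $A_t$ is a fault and the subsequent moves follow $z$. We claim that the windows at times $t+j$, for $1\le j\le\Gamma$, are illegal. Otherwise, take a legal history $g\langle s'\rangle\omega y$ for one of them. By the previous paragraph, $|y|\ge j$. Deleting its last $j$ symbols gives a legal history that agrees with the window at time $t$ on its last $k-j\ge k'$ symbols. The two configurations coincide by Step 3, so $A_t$ extends the run, a contradiction.

Thus every fault makes the window illegal, and is followed immediately by the whole reset word with conditional probability at least $\xi$.

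*Step 6: counting faults.* Let $F$ be the expected number of faults in the first $t$ moves. After a reset the tracked state is correct, so the next fault can only be a failed note. At most $t/K$ of the rounds following resets reach their notes. The expected number of these failures is therefore at most $2\delta t/K\le\delta t$. Every reset except possibly the last is followed by such a failure within the first $t$ moves. By Step 5,
$$\xi F\le1+\delta t.$$

*Step 7: counting mistakes.* A move can lose value only if it differs from $\pi$ at the true state. There are three kinds of such moves among the first $t$.

- Moves at illegal windows number at most $(F+1)\Gamma/\xi$ in expectation.
- At some legal windows, the agent's true move is neither $\pi(\hat s)$ nor the prescription. Each such window produces a fault with probability at least $p$, so there are at most $F/p$ of them in expectation.
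- Every remaining mistake is a prescribed mark that is made. The first, possibly partial, round of each legal stretch has at most $2L$ marks. At most $t/K$ other rounds reach their notes, and Lemma 11(iii) applies to both notes of each.

The expected total is at most
$$\frac tK\cdot\frac{\ln(2nB)+\ln(2DB)}{\ln B-c_p}+(F+1)\Big(\frac\Gamma\xi+\frac1p+2L\Big).$$
Since $B,D\le k$ and $\ln k=o(\ln n)$, the first term is $(1+o(1))\,t\,\alpha/\ln(1/\alpha)$. By Step 6, the second is at most $n^{c-2}(1+\delta t)\le n^{c-2}+t/n^2$.

Finally, a bound $at+a'$ on the expected loss in the first $t$ moves, valid for all $t$, gives $R\le a+(1-\gamma)a'$ by summation by parts. Since $1-\gamma\le n^{-c}$,
$$R\le(1+o(1))\frac\alpha{\ln(1/\alpha)}+\frac2{n^2}=(1+o(1))\frac\alpha{\ln(1/\alpha)}.\qquad\square$$
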